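# A Short Proof of the Benign Optimization Geometry of Shallow Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Soudry, Eldar and Wakin proved that if the input data have full row rank, then every critical point of the squared loss of a shallow linear network is a global minimum or a strict saddle. They proved this both with and without a balancing regularizer. We give a short proof of both statements that uses no singular values or eigenvectors. Given a critical point and any network with smaller loss, we add up the second-order condition over finitely many directions read off from two orthogonal projectors. The sum contradicts the inequality between the two losses. The proof is self-contained and holds for arbitrary data and layer sizes.

## 1 Introduction

A shallow linear neural network sends an input $x$ to $W_2W_1x$. Although this map is linear in $x$, fitting the weights to data is a nonconvex problem. It has therefore become a standard test case for understanding why local search succeeds in training networks.

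One explanation comes from the *geometric landscape* of the loss. Under standard conditions, gradient methods avoid critical points at which the Hessian has a negative eigenvalue [6, 11]. It is then enough to know that all other critical points are global minima. Baldi and Hornik [1] excluded spurious local minima under nondegeneracy conditions on the data, and Kawaguchi [10] treated the saddle points under conditions of the same kind. Nouiehed and Razaviyayn [14] excluded spurious local minima for all data and treated the rank-deficient saddles. Zhu, Soudry, Eldar and Wakin [16] treated all critical points, assuming only that the input matrix has full row rank.

Later work gave other proofs for matrix factorization, to which the unregularized problem reduces by a change of variables [7, 8, 15]. These proofs, like the one in [16], recognize a global minimum by showing that it retains the largest singular values of the target. Table 1 lists the tools they use.

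**Table 1.** Proofs that every critical point is a global minimum or a strict saddle.

| proof | input $X$ | covers the regularizer | main tools |
|---|---|---|---|
| [16, Theorems 2, 3] | full row rank | yes | several SVDs, a list of all critical points of the regularized loss, Eckart–Young, the result of [14] |
| [15] | identity | no | SVD, canonical forms of critical points, Hessian eigenvalues |
| [7], for the squared loss | identity | no | singular vectors of the residual and of the product, Eckart–Young |
| [8, Appendix A.5] | identity | no | singular values of the residual, product and target, existence of a minimizer |
| this paper | arbitrary | yes | orthogonal projections, Pythagoras, a trace count |

In this paper we compare a critical point directly with a competing network, so we never have to determine the critical points or the optimal value. This removes the singular value decomposition (SVD), the Eckart–Young theorem [3] and the whitening of the data. A single argument covers the regularized and unregularized losses.

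Section 2 fixes notation and definitions. Section 3 states the theorems and relates the proof to earlier work. Section 4 derives the theorems from two lemmas, which are proved in Appendices A and B.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. A *projector* always means an orthogonal projector, so its trace equals its rank. Summing $\|Av\|^2$ over the columns $v$ of a matrix $B$ gives $\|AB\|^2$. A pair of weight matrices is abbreviated as $Z=(W_1,W_2)$.

### 2.2 Strict saddle property

Let $h$ be a twice continuously differentiable function on a Euclidean space.

**Definition 1** (Critical points and strict saddles). A *critical point* of $h$ is a zero of $\nabla h$. It is a *strict saddle* if $\nabla^2h$ has a negative eigenvalue there, and a *second-order critical point* otherwise.

**Definition 2** (Strict saddle property and spurious local minima). The function $h$ has the *strict saddle property* if its only critical points are local minima and strict saddles. A local minimum is *spurious* if it is not global.

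Every local minimum is a second-order critical point. Hence, if every second-order critical point is a global minimum, then $h$ has the strict saddle property and no spurious local minima.

## 3 Global Optimality in Shallow Linear Networks

Fix training data $X\in\mathbb R^{d_0\times N}$ and $Y\in\mathbb R^{d_2\times N}$. For $W_1\in\mathbb R^{d_1\times d_0}$, $W_2\in\mathbb R^{d_2\times d_1}$ and $\mu\ge0$, define

$$
f(Z)=\tfrac12\|W_2W_1X-Y\|^2,\qquad
\rho(Z)=\|W_2^\top W_2-W_1XX^\top W_1^\top\|^2,\qquad
g=f+\tfrac\mu4\rho .
$$

### 3.1 Main results

The following are Theorems 2 and 3 of [16], with the rank assumption on $X$ removed.

**Theorem 1.** *For any $X$, $Y$, any layer sizes and any $\mu>0$:*

*(i) $g$ and $f$ attain the same global minimum value;*

*(ii) every critical point of $g$ is a critical point of $f$;*

*(iii) every critical point of $g$ is a global minimum or a strict saddle. In particular, $g$ has no spurious local minima.*

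**Theorem 2.** *For any $X$, $Y$ and any layer sizes, $f$ has the strict saddle property and no spurious local minima.*

The proofs are in Sections 4.1 and 4.2. The idea is as follows. At a second-order critical point, exchanging a direction inside the column space of $W_2$ for one orthogonal to it cannot improve the fit. Let $P$ project onto this column space, and let $Q$ project onto that of a competitor. We think of the columns of $(I-P)Q$ as the directions the competitor acquires, and the columns of $P(I-Q)$ as those it gives up. Adding up the exchange inequalities over all pairs of these columns shows that the competitor gains no more than it loses.

### 3.2 Connection to previous work on shallow linear neural networks

The proof in [16] first parametrizes all critical points of $g$ by singular vectors. It then constructs directions of negative curvature in two cases. To pass to $f$, it rebalances the nondegenerate critical points and quotes [14] for the others.

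The shortest later proofs that we know are those of Ha, Liu and Barber [7] and of Josz and Ouyang [8, Appendix A.5]. Take $X=I$ and $\mu=0$. Both show that at a second-order critical point, either the residual vanishes or

$$
\sigma_{d_1}(W_2W_1)\ \ge\ \sigma_1(Y-W_2W_1),
$$

where $\sigma_k$ is the $k$-th largest singular value. A further step must turn this inequality into global optimality. In [7] that step is the description of best low-rank approximations by truncated SVDs. In [8] it is the computation of the loss from the singular values of $Y$, together with the existence of a minimizer. In our proof, the sum of the second-order inequalities is already the required comparison of losses, so neither the singular value inequality nor the further step is needed.

Several ingredients are borrowed.

- The statement of Lemma 1 is in [16]. We replace its proof, which uses uniqueness of matrix square roots, by one directional derivative.
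- Rank-one test directions are used in [7, 15, 16]. Testing along a null vector of a factor is standard in Burer–Monteiro theory [2, 9], and the scaled form that we use appears in [7, 8].
- Expressing the loss through a projector goes back to [1]. The trace count (6) is familiar from proofs of Ky Fan's maximum principle [4].
- Test directions built from a better solution are central to [5]. Averaging the second-order condition over a family of directions is a known method for synchronization problems; see [12].

Our contribution is to sum over the columns of $(I-P)Q$ and $P(I-Q)$, which makes spectral information unnecessary. We have not seen this argument elsewhere.

The removal of the rank assumption was raised as a question in [16], but we claim no priority for it. For $f$, it can also be deduced from [7] by a change of variables, and we recall that arbitrary data are treated in the expository posts [13]. Earlier works also contain results beyond Theorems 1 and 2 that we do not reprove: general smooth losses in [7], and explicit bounds on the negative eigenvalue in [15] and [16, Lemma 2].

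## 4 Proof of Main Results

Replace each row of $Y$ by its orthogonal projection onto the row space of $X$. By Pythagoras, this changes $f$ and $g$ by the same additive constant. We may therefore assume that

$$
Y=TX\quad\text{for some matrix }T .
$$

At a point $Z$, denote the hidden activations, the output, the residual and the imbalance by

$$
H=W_1X,\qquad L=W_2H,\qquad E=Y-L,\qquad K=W_2^\top W_2-HH^\top .
$$

Then $f=\frac12\|E\|^2$, $\rho=\|K\|^2$ and $E=(T-W_2W_1)X$.

### 4.1 Proof of Theorem 1

The first lemma, proved in Appendix A, deals with the regularizer.

**Lemma 1.** *If $\mu>0$, then $K=0$ and $\nabla f=0$ at every critical point of $g$.*

This gives (ii). The second lemma, proved in Appendix B, is the main step.

**Lemma 2.** *If $\mu\ge0$, then every second-order critical point of $g$ is a global minimum of $f$.*

Let $\mu>0$ and let $Z$ be a second-order critical point of $g$. The two lemmas give

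$$
g(Z)=f(Z)\le f(Z')\le g(Z')\qquad\text{for every }Z'. \tag{1}
$$

This proves (iii).

For (i), it suffices to show that $g$ has a minimizer, since (1) then applies to it. View $g$ as a continuous function on the linear space of pairs $(W_2,H)$. On a sublevel set of $g$, both $K$ and $L$ are bounded. Expanding $\|K\|^2$ gives

$$
\|W_2^\top W_2\|^2+\|HH^\top\|^2=\|K\|^2+2\|L\|^2,
$$

so $W_2$ and $H$ are bounded as well. The sublevel sets in this space are thus compact, and a minimizer exists. ∎

### 4.2 Proof of Theorem 2

Take $\mu=0$ in Lemma 2. ∎

## 5 Conclusion

The benign landscape of a shallow linear network follows by adding up second-order inequalities along directions supplied by a competing network. The argument is the same with or without the regularizer. Because it diagonalizes nothing, it needs no separate treatment of repeated singular values, rank-deficient data or wide hidden layers.

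## Appendix A: Proof of Lemma 1

Differentiate in the direction $(\dot W_1,\dot W_2)=(-KW_1,\,W_2K)$. Then $\dot L=0$ and $\dot K=KS+SK$, where $S=W_2^\top W_2+HH^\top$. At a critical point of $g$, therefore,

$$
0=\dot g=\mu\operatorname{tr}(KSK)=\mu\big(\|W_2K\|^2+\|H^\top K\|^2\big).
$$

Hence $K^2=W_2^\top(W_2K)-H(H^\top K)=0$, and $K=0$ because $K$ is symmetric. The nonnegative function $\rho$ vanishes at this point, so its gradient does too. Thus $\nabla f=\nabla g=0$. ∎

## Appendix B: Proof of Lemma 2

Let $Z$ be a second-order critical point of $g$, and let $P$ project onto the column space of $W_2$. We have $\mu K=0$ and $\nabla f(Z)=0$, trivially if $\mu=0$ and by Lemma 1 otherwise. The gradient equations are $EH^\top=0$ and $W_2^\top EX^\top=0$. Since the rows of $E$ lie in the row space of $X$, the second equation gives $W_2^\top E=0$. Thus

$$
EH^\top=0,\qquad EL^\top=0,\qquad PE=0,\qquad PL=L. \tag{2}
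$$

**The second-order condition.** Take $a,b\in\mathbb R^{d_1}$ and $q\in\mathbb R^{d_2}$ with $W_2^\top q=0$. Consider the line

$$
W_2(t)=W_2+t\,qa^\top,\qquad W_1(t)=W_1+t\,bq^\top(T-W_2W_1).
$$

Along it, $H(t)=H+t\,bq^\top E$ and

$$
E(t)=E-t\,\big(qa^\top H+W_2bq^\top E\big)-t^2(a^\top b)\,qq^\top E .
$$

The two matrices in the coefficient of $t$ are orthogonal, because $q\perp W_2b$. The equations $W_2^\top q=0$ and $EH^\top=0$ give $K(t)=K+O(t^2)$. Since $\mu K=0$, the term $\frac\mu4\rho$ is $O(t^4)$. Nonnegativity of the coefficient of $t^2$ in $g$ therefore says

$$
\|q\|^2\,\|H^\top a\|^2\ \ge\ \|E^\top q\|^2\,\big(2a^\top b-\|W_2b\|^2\big). \tag{3}
$$

**A better network.** Suppose that $f(Z')<f(Z)$ for some $Z'=(W_1',W_2')$, and let $Q$ project onto the column space of $W_2'$. Using $Y=L+E$ and $EL^\top=0$, we get

$$
\|E\|^2>\|Y-W_2'W_1'X\|^2\ge\|(I-Q)Y\|^2=\|(I-Q)L\|^2+\|(I-Q)E\|^2 .
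$$

By Pythagoras, it follows that

$$
\|QE\|^2>\|(I-Q)L\|^2. \tag{4}
$$

In particular $Q(I-P)E=QE\ne0$, so $\tau:=\|(I-P)Q\|^2$ is positive.

**Summation.** Sum (3) over the columns $q$ of $(I-P)Q$. By (2), the result is

$$
\tau\,\|H^\top a\|^2\ \ge\ \|QE\|^2\,\big(2a^\top b-\|W_2b\|^2\big)\qquad\text{for all }a,b. \tag{5}
$$

This forces $W_2$ to be injective, since a nonzero $a\in\ker W_2$ would violate (5) with $b=sa$ for large $s$. Hence $\operatorname{tr}P=d_1\ge\operatorname{tr}Q$, and

$$
\|P(I-Q)\|^2=\operatorname{tr}P-\operatorname{tr}(PQ)\ \ge\ \operatorname{tr}Q-\operatorname{tr}(PQ)=\tau. \tag{6}
$$

For each column $p$ of $P(I-Q)$, choose $b$ with $W_2b=p$ and put $a=W_2^\top p$. Then (5) reads $\tau\|L^\top p\|^2\ge\|QE\|^2\|p\|^2$. Summing over these columns and using (2) and (6), we obtain

$$
\tau\,\|(I-Q)L\|^2\ \ge\ \|QE\|^2\,\|P(I-Q)\|^2\ \ge\ \tau\,\|QE\|^2 .
$$

Since $\tau>0$, this contradicts (4). ∎

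## References

1. P. Baldi, K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. *Neural Networks* 2 (1989).
2. S. Burer, R. D. C. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Math. Program.* 103 (2005).
3. C. Eckart, G. Young. The approximation of one matrix by another of lower rank. *Psychometrika* 1 (1936).
4. K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci. USA* 35 (1949).
5. R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. ICML (2017).
6. R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. COLT (2015).
7. W. Ha, H. Liu, R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM J. Optim.* 30 (2020). arXiv:1812.00404.
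8. C. Josz, W. Ouyang. Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553 (2026).
9. M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.* 20 (2010).
10. K. Kawaguchi. Deep learning without poor local minima. NeurIPS (2016).
11. J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT (2016).
12. A. D. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941 (2023).
13. A. D. McRae, N. Boumal. Benign landscape of low-rank approximation, Parts I and II. Posts on the blog *Race to the Bottom* (cited from memory).
14. M. Nouiehed, M. Razaviyayn. Learning deep models: critical points and local openness. arXiv:1803.02968 (2018).
15. H. Valavi, S. Liu, P. J. Ramadge. The landscape of matrix factorization revisited. arXiv:2002.12795 (2020).
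16. Z. Zhu, D. Soudry, Y. C. Eldar, M. B. Wakin. The global optimization geometry of shallow linear neural networks. *J. Math. Imaging Vis.*, doi:10.1007/s10851-019-00889-w. arXiv:1805.04938.
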